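# A Short Proof of the Lyapunov-Type Theorem for Uniformly Detectable Discrete Time-Varying Stochastic Systems with Bounded Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits a Lyapunov-type theorem of Zhang, Zheng and Chen for linear discrete time-varying systems with multiplicative noise. If the state equation has bounded coefficients, the system is uniformly detectable, and the generalized Lyapunov equation has a bounded positive semidefinite solution, then the system is exponentially stable in mean square. We prove this by writing down one function that contracts at every step. The proof uses no outside result and gives explicit constants. For periodic systems, the Lyapunov-type theorems under exact detectability and exact observability follow from it, for an arbitrary positive semidefinite solution. The inequality behind the proof also shows that output feedback preserves uniform detectability when all coefficients and gains are bounded.

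## 1. Introduction

Detectability allows stability to be read from a Lyapunov equation whose forcing term is only semidefinite. For constant matrices, if $(F,H)$ is detectable and $P=F^TPF+H^TH$ has a solution $P\ge0$, then $F$ is Schur stable. Anderson and Moore [1] carried this statement to deterministic time-varying systems by means of uniform detectability. Time-invariant stochastic systems were treated in [2]. Zhang, Zheng and Chen [3] then considered the linear discrete time-varying stochastic system

$$
x_{k+1}=F_kx_k+G_kx_kw_k,\qquad y_k=H_kx_k,\tag{1}
$$

and its generalized Lyapunov equation (GLE)

$$
P_k=F_k^TP_{k+1}F_k+G_k^TP_{k+1}G_k+H_k^TH_k,\qquad k\ge0.\tag{2}
$$

Their principal Lyapunov-type theorem [3, Theorem 2.2.2] assumes that $F_k$ and $G_k$ are bounded, that (1) is uniformly detectable, and that (2) has a bounded solution $P_k\ge0$. It concludes that (1) is exponentially stable in mean square (ESMS).

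The only earlier proof of this stochastic theorem that we know is the one in [3]. It uses $E[x_k^T(P_k+\varepsilon I)x_k]$, which need not decrease from one step to the next. For small $\varepsilon$, this quantity is shown to contract over one of two horizons, depending on the size of the output. A growth bound and a quoted lemma on sequences that contract somewhere in every window [3, Lemma 2.3] then give exponential decay.

Our first purpose is to replace that argument with a single telescoping computation. Put $a_k=E\|x_k\|^2$ and $V_k=E[x_k^TP_kx_k]$, and let $s,t$ be the horizons in the definition of uniform detectability. For an explicit $c>0$, the function

$$
W_k=(a_k+\cdots+a_{k+t-1})+c\,(V_k+\cdots+V_{k+s})
$$

is comparable to $a_k$ and contracts by a fixed factor at every step. The small parameter, the two separate contraction estimates and the sequence lemma all disappear.

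The devices we combine are known in other settings. The step from an implication to an additive inequality (Lemma 2.1) is familiar from output-to-state stability, and Chen, Mironchenko and Wirth use the same step for semigroups [4, proof of Proposition 2.3]. Summing over a finite window to obtain a one-step Lyapunov function appears in [5]; see [6] for related constructions for time-varying systems. Adding a function supplied by detectability to a semidefinite cost is an idea from model predictive control [7]. Our contribution is the choice of $W_k$ and the resulting proof.

Our second purpose is to deduce the periodic Lyapunov-type theorems [3, Theorems 3.2.1, 3.2.2 and 4.3] from the same result. This needs neither positive definiteness of $P_k$ nor the assumption that the $P_k$ share a kernel. Exact detectability of periodic systems has since been characterized by a Popov–Belevitch–Hautus test and applied to mean square stability in [8]; see also [9]. We therefore offer this part as an elementary derivation and claim no priority for its statements.

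Section 2 contains the main proof, which consists of Lemma 2.1 and Theorem 2.1, and then treats output feedback. Sections 3 and 4 cover exact detectability and exact observability of periodic systems. Comments and conclusions occupy Sections 5 and 6.

*Notation:* $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. $A^T$ is the transpose of $A$, and $I$ is the identity. For symmetric matrices, $A\le B$ means that $B-A$ is positive semidefinite. "Bounded" means bounded uniformly in $k$. Results of [3] are numbered as in its arXiv version.

## 2. Uniform Detectability and the Lyapunov-Type Theorem

### 2.1 Uniform Detectability

In (1), $x_k\in\mathbb R^n$ and the coefficient matrices are real and deterministic. The scalar random variables $w_k$ are independent, with $Ew_k=0$ and $Ew_k^2=1$. Let $\mathcal F_k=\sigma(w_0,\dots,w_k)$, with $\mathcal F_{-1}$ trivial.

A *trajectory* is a solution of (1) for $k\ge k_0$, where $k_0\ge0$ is arbitrary and $x_{k_0}$ is square integrable and $\mathcal F_{k_0-1}$-measurable. We write

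$$
a_k=E\|x_k\|^2,\qquad \mathcal L_k(X)=F_k^TXF_k+G_k^TXG_k .
$$

Since $w_k$ is independent of $x_k$, every deterministic symmetric matrix $X$ satisfies

$$
E[x_{k+1}^TXx_{k+1}]=E[x_k^T\mathcal L_k(X)x_k].\tag{3}
$$

When $F_k$ and $G_k$ are bounded, we fix $L\ge1$ with $\mathcal L_k(I)\le LI$ for all $k$. Then (3) gives

$$
a_{k+j}\le L^ja_k,\qquad j\ge0.\tag{4}
$$

**Definition 2.1** ([3])**.** System (1) is *ESMS* if there are $\beta\ge1$ and $\lambda\in(0,1)$ such that every trajectory satisfies

$$
a_k\le\beta\lambda^{k-k_0}a_{k_0},\qquad k\ge k_0.\tag{5}
$$

**Definition 2.2** ([1], [3])**.** System (1) is *uniformly detectable* if there are integers $s,t\ge0$ and constants $0\le d<1$, $b>0$ such that, along every trajectory and at every time $k$,

$$
a_{k+t}\ge d^2a_k\quad\Longrightarrow\quad\sum_{i=k}^{k+s}E\|y_i\|^2\ge b^2a_k.\tag{6}
$$

We may take $t\ge1$. Indeed, if $t=0$, the premise of (6) always holds. Hence so does its conclusion, and (6) is also true with $t=1$.

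**Lemma 2.1.** *Let $F_k$ and $G_k$ be bounded. System (1) is uniformly detectable if and only if there are integers $s\ge0$, $t\ge1$ and constants $0\le d<1$, $c>0$ such that, along every trajectory and at every time $k$,*

$$
a_{k+t}\le d^2a_k+c\sum_{i=k}^{k+s}E\|y_i\|^2.\tag{7}
$$

*Given (6) with $t\ge1$, one can keep $s,t,d$ and take $c=L^t/b^2$.*

*Proof.* Assume (6). If $a_{k+t}<d^2a_k$, then (7) is clear. Otherwise, (4) and (6) give

$$
a_{k+t}\le L^ta_k\le \frac{L^t}{b^2}\sum_{i=k}^{k+s}E\|y_i\|^2 .
$$

Conversely, (7) gives (6) with $d$ replaced by any $d_1\in(d,1)$ and with $b^2=(d_1^2-d^2)/c$. ∎

### 2.2 The Lyapunov-Type Theorem under Uniform Detectability

The next result is [3, Theorem 2.2.2], with the same hypotheses and with explicit constants.

**Theorem 2.1 (Lyapunov-Type Theorem).** *Let $F_k$ and $G_k$ be bounded and let (1) be uniformly detectable. If GLE (2) has a solution with $0\le P_k\le pI$ for some $p>0$ and all $k$, then (1) is ESMS. With $s,t,d,c$ as in Lemma 2.1, estimate (5) holds for*

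$$
\beta=\sum_{j=0}^{t-1}L^j+c(s+1)p,\qquad \lambda=1-\frac{1-d^2}{\beta}.
$$

*Proof.* Since $\beta>1$, we have $0<\lambda<1$. Fix a trajectory and put $V_k=E[x_k^TP_kx_k]$. By (2) and (3),

$$
V_k-V_{k+1}=E\|y_k\|^2 .\tag{8}
$$

In particular, $0\le V_{k+j}\le V_k\le pa_k$ for $j\ge0$. Together with (4), this shows that

$$
W_k:=\sum_{j=0}^{t-1}a_{k+j}+c\sum_{j=0}^{s}V_{k+j}
\qquad\text{satisfies}\qquad a_k\le W_k\le\beta a_k .
$$

In $W_k-W_{k+1}$, the first sum telescopes and the second is evaluated by (8). Thus (7) gives

$$
W_k-W_{k+1}=a_k-a_{k+t}+c\sum_{i=k}^{k+s}E\|y_i\|^2\ \ge\ (1-d^2)a_k\ \ge\ (1-\lambda)W_k .
$$

Hence $W_{k+1}\le\lambda W_k$, and $a_k\le W_k\le\lambda^{k-k_0}W_{k_0}\le\beta\lambda^{k-k_0}a_{k_0}$. ∎

**Remark 2.1.** The proof constructs a strict quadratic Lyapunov function. Repeated use of (3) gives $W_k=E[x_k^TR_kx_k]$ for symmetric matrices $R_k$ that do not depend on the trajectory. Taking $x_k$ deterministic, we obtain

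$$
I\le R_k\le\beta I,\qquad R_k-\mathcal L_k(R_{k+1})\ge(1-d^2)I .
$$

### 2.3 Invariance under Bounded Output Feedback

Inequality (7) also yields the feedback invariance of [3, Theorem 2.1] for bounded data. Nothing later depends on this subsection. Applying $u_k=K_k\bar y_k$ through input matrices $M_k,N_k$ produces the closed-loop system

$$
\bar x_{k+1}=(F_k+w_kG_k)\bar x_k+(M_k+w_kN_k)K_k\bar y_k,\qquad \bar y_k=H_k\bar x_k.\tag{9}
$$

**Theorem 2.2.** *Let $F_k$, $G_k$, $H_k$, $M_kK_k$ and $N_kK_k$ be bounded. If (1) is uniformly detectable, then (9) is uniformly detectable.*

*Proof.* Write $|z|=(E\|z\|^2)^{1/2}$ and take $s,t,d,c$ from (7). Fix a trajectory $\bar x$ of (9) and a time $k$, and let $x$ solve (1) with $x_k=\bar x_k$. The difference $e_j=\bar x_j-x_j$ satisfies $e_k=0$ and

$$
e_{j+1}=(F_j+w_jG_j)e_j+(M_j+w_jN_j)K_j\bar y_j .
$$

Therefore $|e_{j+1}|\le\sqrt L\,|e_j|+\gamma|\bar y_j|$, where $\gamma^2=\sup_j(\|M_jK_j\|^2+\|N_jK_j\|^2)$.

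Put $r=\max\{s,t\}$ and $Y=(\sum_{i=k}^{k+r}|\bar y_i|^2)^{1/2}$. Below, $c_1,c_2,c_3$ are positive constants independent of $k$ and of the trajectory. At most $r$ iterations of the last inequality give

$$
|e_j|\le c_1Y,\qquad |y_j|=|\bar y_j-H_je_j|\le c_2Y,\qquad k\le j\le k+r .
$$

Taking square roots in (7), we get

$$
|\bar x_{k+t}|\le|x_{k+t}|+|e_{k+t}|\le d\,|\bar x_k|+c_3Y .
$$

Thus $|\bar x_{k+t}|\ge\frac{1+d}{2}|\bar x_k|$ implies $Y\ge\frac{1-d}{2c_3}|\bar x_k|$. This is Definition 2.2 for (9). ∎

The statement in [3] lists no boundedness hypothesis, although its proof uses bounds that are uniform in $k$. Some such hypothesis is necessary.

**Example 2.1.** In dimension one, take $F_k=G_k=N_k=0$, $M_k=1$, $H_k=2^{-k}$ and $K_k=2^k$. The open loop has $a_{k+1}=0$, so it is uniformly detectable. The closed loop is $\bar x_{k+1}=\bar x_k$, $\bar y_k=2^{-k}\bar x_k$. It always satisfies the premise of (6), while

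$$
\sum_{i\ge k}E\bar y_i^2=\tfrac43\,4^{-k}E\bar x_k^2 .
$$

No $b>0$ works for all $k$, so the closed loop is not uniformly detectable.

## 3. Exact Detectability and the Periodic Lyapunov-Type Theorem

System (1) is *periodic* if $(F_k,G_k,H_k)$ has an integer period $\tau\ge1$. In this section we reduce the periodic theory to Theorem 2.1.

### 3.1 Exact Detectability

**Definition 3.1** ([3])**.** Let $N$ be a nonnegative integer or $\infty$. An initial state $x_{k_0}$ is *$k_0^N$-unobservable* if $y_k=0$ almost surely for all integers $k$ with $0\le k-k_0\le N$. System (1) is *$\mathcal K^N$-exactly detectable* if, for each $k_0$, there are $\beta\ge1$ and $\lambda\in(0,1)$ such that (5) holds for all $k_0^N$-unobservable initial states.

A $k_0^\infty$-unobservable state is $k_0^N$-unobservable for every $N$. Hence $\mathcal K^\infty$-exact detectability is the weakest of these properties.

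For $k\le l$, define symmetric matrices by the backward recursions

$$
\begin{aligned}
\Phi_{l,l}&=I, & \Phi_{l,k}&=\mathcal L_k(\Phi_{l,k+1}),\\
\mathcal O_{l,l}&=H_l^TH_l,\qquad & \mathcal O_{l,k}&=\mathcal L_k(\mathcal O_{l,k+1})+H_k^TH_k .
\end{aligned}\tag{10}
$$

Repeated use of (3) gives

$$
a_l=E[x_k^T\Phi_{l,k}x_k],\qquad \sum_{i=k}^{l}E\|y_i\|^2=E[x_k^T\mathcal O_{l,k}x_k].\tag{11}
$$

In particular, $\mathcal O_{l,k}$ is positive semidefinite and nondecreasing in $l$. For a periodic system, both families are unchanged when $(l,k)$ is replaced by $(l+\tau,k+\tau)$.

The next proof adapts the usual compactness proof of Finsler's lemma.

**Lemma 3.1.** *A periodic system (1) is $\mathcal K^\infty$-exactly detectable if and only if it is uniformly detectable.*

*Proof.* Assume $\mathcal K^\infty$-exact detectability. Choose $t\ge1$ such that $\xi^T\Phi_{k+t,k}\xi<\frac12$ for every $k\in\{0,\dots,\tau-1\}$ and every $k^\infty$-unobservable unit vector $\xi\in\mathbb R^n$. For each such $k$, the sets

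$$
S_{k,m}=\Big\{\xi:\ \|\xi\|=1,\quad \xi^T\Phi_{k+t,k}\xi\ge\tfrac12+m\,\xi^T\mathcal O_{k+m,k}\xi\Big\},\qquad m=1,2,\dots,
$$

are compact and decrease with $m$.

Suppose that $\xi$ lies in all of them. For each $l\ge k$, we then have $m\,\xi^T\mathcal O_{l,k}\xi\le\|\Phi_{k+t,k}\|$ for all large $m$, so $\xi^T\mathcal O_{l,k}\xi=0$. Thus $\xi$ is $k^\infty$-unobservable and $\xi^T\Phi_{k+t,k}\xi\ge\frac12$, contrary to the choice of $t$.

By compactness, some $m$ makes $S_{k,m}$ empty for all $k<\tau$. By periodicity,

$$
\Phi_{k+t,k}\le\tfrac12I+m\,\mathcal O_{k+m,k}\qquad\text{for all }k\ge0 .
$$

In view of (11), this is (7) with $d^2=\frac12$ and $s=c=m$. Lemma 2.1 gives uniform detectability.

Conversely, if the output vanishes, (7) reads $a_{k+t}\le d^2a_k$. Together with (4), this gives exponential decay. ∎

### 3.2 The Lyapunov-Type Theorem under Exact Detectability

**Theorem 3.1 (Lyapunov-Type Theorem).** *Let (1) be periodic and $\mathcal K^\infty$-exactly detectable. If GLE (2) has a solution with $P_k\ge0$ for all $k$, not necessarily bounded or periodic, then (1) is ESMS.*

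*Proof.* By (2), $\mathcal O_{l,l}\le P_l$. Since $\mathcal L_k$ preserves order, backward induction in (2) and (10) gives $\mathcal O_{l,k}\le P_k$ for all $k\le l$. The monotone limit

$$
Q_k=\lim_{l\to\infty}\mathcal O_{l,k}\ge0
$$

therefore exists. By (10), it solves (2). It is periodic in $k$, and hence bounded. Lemma 3.1 now allows us to apply Theorem 2.1 with $Q_k$ in place of $P_k$. ∎

**Remark 3.1.** Theorem 3.1 contains Theorems 3.2.1 and 3.2.2 of [3]. Both assume $\mathcal K^N$-exact detectability with $N$ finite. The first also assumes $P_k>0$, and the second assumes $\operatorname{Ker}P_0=\cdots=\operatorname{Ker}P_{\tau-1}$.

## 4. Exact Observability

**Definition 4.1** ([3])**.** For $N$ finite or infinite, system (1) is *$\mathcal K^N$-exactly observable* if, for each $k_0$, zero is the only $k_0^N$-unobservable state.

Such a system is $\mathcal K^\infty$-exactly detectable. Theorem 3.1 therefore gives the following result, which contains [3, Theorem 4.3].

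**Corollary 4.1.** *Let (1) be periodic and $\mathcal K^N$-exactly observable for some $N\le\infty$. If GLE (2) has a solution $P_k\ge0$, then (1) is ESMS.*

**Example 4.1.** Periodicity cannot be replaced by boundedness in Theorem 3.1 or Corollary 4.1. The scalar system with $F_k=1$, $G_k=0$ and $H_k=2^{-k}$ is $\mathcal K^0$-exactly observable, and $P_k=1+\frac43\,4^{-k}$ is a bounded, uniformly positive solution of (2). Its trajectories are constant, so it is not ESMS.

## 5. Additional Comments

(i) The proof of Theorem 2.1 handles one trajectory at a time. It is unchanged if Definitions 2.1 and 2.2 are both restricted to the solutions issued from deterministic $x_0$ and their tails.

(ii) It is also enough to assume (6) only for deterministic initial states $x_k\in\mathbb R^n$, at every time $k$. The proof of Lemma 2.1 then gives $\Phi_{k+t,k}\le d^2I+c\,\mathcal O_{k+s,k}$, and (11) yields (7) for all trajectories.

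(iii) Theorem 2.1 remains true if (2) is weakened to $P_k\ge\mathcal L_k(P_{k+1})+H_k^TH_k$. The proof needs only $V_k-V_{k+1}\ge E\|y_k\|^2$ from (8).

(iv) Without periodicity, the bound on $P_k$ cannot be dropped. In dimension one, take $G_k=0$ and $H_k=1$. Let $F_k=0$ when $k$ is a perfect square and $F_k=1$ otherwise. This system is uniformly detectable, and $P_k=1+\lceil\sqrt k\,\rceil^2-k$ solves (2). It is not ESMS, because nonzero trajectories stay constant on arbitrarily long intervals.

## 6. Conclusion

For bounded $F_k$ and $G_k$, uniform detectability is equivalent to the single inequality (7). Given a bounded positive semidefinite solution of the GLE, that inequality says that the window sum $W_k$ loses at least a fixed fraction of its value at each step. This proves the Lyapunov-type theorem of Zhang, Zheng and Chen under its original hypotheses. Their Lyapunov-type theorems for periodic systems follow by one compactness argument and one monotone limit.
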